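# EpiKick: Gradient Sliding for Log-Concave Sampling with a Separate Query Budget for Every Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling from a density proportional to $\exp(-\sum_i f_i)$ on $\mathbb R^d$, where each convex term has its own first-order oracle and the sum is $\mu$-strongly convex. In optimization, gradient sliding lets each term be queried at an accelerated rate set by its own regularity. We prove a counterpart for sampling. From an arbitrary starting point, our method reaches total variation error $\varepsilon$ with $\widetilde O(1+\sqrt{dL_i/\mu})$ queries to each $L_i$-smooth term. The accuracy, the number of terms and the constants of all other terms enter this bound only through logarithms. An additional non-smooth $M$-Lipschitz term is queried $\widetilde O(1+M/\sqrt\mu)$ times. This improves quadratically on the best previous dimension-free bound known to us, $\widetilde O(M^2/\mu)$, and we show that it is optimal up to logarithms.

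## 1 Introduction

A posterior distribution is usually assembled from several pieces, such as a prior, a penalty and the likelihoods of different data sources. Inference then requires a sample from

$$\pi(x)\propto e^{-f(x)},\qquad f(x):=\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d. \tag{1}$$

A *query* to term $i$ returns $f_i(x)$ and a subgradient $\nabla f_i(x)$. The cost of a query can vary greatly between terms.

A sampler that treats $f$ as one function queries every term equally often. One cheap but stiff term then forces many evaluations of all the expensive ones. In optimization, *gradient sliding* removes this coupling (Lan, 2016; Lan and Ouyang, 2022; Kovalev and Borodich, 2024). We ask for the same in sampling:

> *Can one sampler query every term at an accelerated rate determined by that term's own regularity?*

We first review what is known. The notation $\widetilde O$ hides polylogarithmic factors, including all dependence on the accuracy.

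### 1.1 Smooth Potentials

For a single smooth potential with condition number $\kappa$, known query bounds include $\widetilde O(\kappa\sqrt d)$ (Fan et al., 2023), $\widetilde O(\kappa^{2/3}d^{1/3})$ (Chen et al., 2026b) and, from a warm start, $\widetilde O(\sqrt\kappa\,d^{1/4})$ (Chen et al., 2026c). For $\kappa=2$ and constant accuracy, $d^{o(1)}$ queries suffice (OpenAI, 2026). Applied to (1), these results charge every term for the condition number of the whole sum.

### 1.2 Non-Smooth Potentials

For a convex $M$-Lipschitz function plus $\frac\mu2\|x\|^2$, proximal samplers use $\widetilde O(1+M^2/\mu)$ queries (Gopi et al., 2022; Fan et al., 2023). This has the form of the subgradient method's complexity, which cannot be improved for high-dimensional optimization. We will see that it can be improved for sampling.

### 1.3 Heterogeneous Terms

Composite samplers handle a smooth term together with a second term that has a *restricted Gaussian oracle*, that is, an exact sampler for that term plus a quadratic (Mou et al., 2022). They query the smooth term $\widetilde O(\kappa d)$ times (Lee et al., 2021), or $\widetilde O(\kappa\sqrt d)$ times (Liu and Chewi, 2026). Neither bound is accelerated. Finite-sum samplers (Lee et al., 2021; Chen et al., 2026a) control the total number of queries. We know of no earlier accelerated bound that holds term by term.

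## 2 Summary of Contributions

### 2.1 EpiKick: One Clock per Term

EpiKick gives each term an independent Poisson clock and evaluates the term when that clock rings. Its extension EpiKick+ needs no warm start. Theorem 4.1 bounds the query counts of all terms simultaneously, and each query is accompanied by only $O(d+\log n)$ arithmetic operations.

| Term | Earlier bound | This paper |
|---|---|---|
| $L$-smooth, next to a stiff or non-smooth term | $\widetilde O(\sqrt d\,L/\mu)$, given a restricted Gaussian oracle for the other term | $\widetilde O(\sqrt{dL/\mu})$ |
| $M$-Lipschitz, next to a quadratic | $\widetilde O(M^2/\mu)$ | $\widetilde O(M/\sqrt\mu)$, next to any number of smooth terms |

### 2.2 Optimal Complexity for a Lipschitz Term

Theorem 5.1 shows that $\Omega(\min\{d,M/\sqrt\mu\})$ queries to a Lipschitz term are necessary. Its complexity is therefore $\widetilde\Theta(M/\sqrt\mu)$ whenever $1\lesssim M/\sqrt\mu\le d$. For smooth terms we do not claim that the factor $\sqrt d$ is optimal.

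### 2.3 Techniques

Several ingredients have precedents.

- Slice sampling uses one auxiliary variable per factor (Damien et al., 1999).
- Factor-wise clocks and control variates appear in piecewise deterministic samplers (Bouchard-Côté et al., 2018; Bierkens et al., 2019). Monmarché et al. (2023) construct exact samplers with small velocity jumps.
- Independent coins tuned to each term's condition number are used for optimization by Maranjyan et al. (2022).
- Our entropy argument uses the optimal transport corrector and covariance estimate of Lu (2026), and averages over a random integration time as in Mitra et al. (2026).

We add two ideas. Lifting every term to its epigraph turns convexity into a sign condition on each random impulse, which preserves acceleration. A weighted path argument then controls the entropy far from equilibrium, although the clock rates are fixed.

## 3 EpiKick

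**Assumption 3.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $f$ is $\mu$-strongly convex with minimum value $f_\star$. The indices are split into $\mathcal S$ and $\mathcal L$. For $i\in\mathcal S$, the gradient of $f_i$ is $L_i$-Lipschitz. For $i\in\mathcal L$, the function $f_i$ is $M_i$-Lipschitz. We are given these constants, a point $x_0$ and a positive bound $\Delta\ge f(x_0)-f_\star$.

Write $m:=|\mathcal L|$. By rescaling $x$, we take $\mu=1$ in this section. For $\varepsilon\in(0,1)$ and a large universal constant $C_0$, set

$$P:=\frac{2nd}{\varepsilon}\Big(1+\Delta+\sum_{\mathcal S}L_i+\sum_{\mathcal L}M_i\Big),\qquad B:=C_0\log P,\qquad K:=B^5d,$$

$$G_i:=\begin{cases}1+4\sqrt{KL_i},& i\in\mathcal S,\\ 1+3\sqrt m\,M_i,& i\in\mathcal L,\end{cases}\qquad \lambda_i:=3B^2G_i .$$

We write $\mathrm{poly}$ for a quantity bounded by $(BP)^C$, and $\mathrm{negl}$ for one bounded in absolute value by $(BP)^Ce^{-cB}$. Here $C,c>0$ are universal and do not depend on $C_0$. Multiplying by $\mathrm{poly}$ or taking a square root preserves negligibility. Any fixed such bound is at most $\varepsilon/10$ once $C_0$ is large enough.

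### 3.1 Algorithm Structure

**The lifted target.** Define shifts and residuals

$$h_i:=\nabla f_i(x_0),\qquad r_i(x):=f_i(x)-f_i(x_0)-\langle h_i,x-x_0\rangle .$$

Give term $i$ a height $y_i$, and put $z:=(x,y)\in\mathbb R^{d+n}$. The *slack*

$$s_i(z):=G_iy_i-r_i(x)$$

is a concave function of $z$. Let $\chi(s)$ equal $s^2/(2B)$ for $|s|\le B$, and $|s|-B/2$ otherwise. With $g:=(\sum_ih_i,G_1,\dots,G_n)$, define

$$U(z):=f(x)+\sum_i\chi(s_i)=\text{const}+\langle g,z\rangle+\sum_i\big(\chi(s_i)-s_i\big). \tag{2}$$

Add a velocity $v=(v^x,v^y)\in\mathbb R^{d+n}$, and let $\Pi(z,v)\propto e^{-U(z)-\|v\|^2/2}$. Under $\Pi$, the variables $x,s_1,\dots,s_n,v$ are independent, and $x\sim\pi$.

**The kicks.** The force splits as

$$-\nabla U=-g+\sum_ic_i\nabla s_i,\qquad c_i:=1-\chi'(s_i)\in[0,2].$$

The constant force $-g$ needs no queries. Each remaining force is delivered in small kicks, described by

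$$u_i:=\frac{\nabla s_i}{\|\nabla s_i\|},\qquad \alpha_i:=\frac{c_i\|\nabla s_i\|}{\lambda_i},\qquad \nu_i:=\langle u_i,v\rangle .$$

Randomly timed kicks heat the system, so we occasionally resample $\nu_i$. To specify how often, let

$$\theta_\alpha(\nu):=\alpha\nu-\tfrac{\alpha^2}{2},\qquad \beta^0_\alpha:=e^{\theta_\alpha}-1-\theta_\alpha,$$

$$\beta_\alpha(\nu):=\begin{cases}\beta_\alpha^0(\nu),&|\nu|\le\sqrt B,\\ \beta_\alpha^0\big(\sqrt B\operatorname{sign}\nu\big)\,\sqrt B/|\nu|,&|\nu|>\sqrt B.\end{cases}$$

Resampling causes friction, but only across the graph of $r_i/G_i$, where the particle is already confined. Motion along the graph is not damped.

**Algorithm 1: EpiKick**

1. Query all terms at $x_0$. Draw $x$ uniformly from the ball of radius $1/(KP)$ around $x_0$.
2. Repeat the following *epoch* $J:=\lfloor B/200\rfloor$ times.
   - Query all terms at $x$. Draw independent $s_i$ with density proportional to $e^{-\chi}$, and set $y_i=(r_i(x)+s_i)/G_i$.
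   - Draw $v\sim N(0,I_{d+n})$ and $\tau\sim\mathrm{Exp}(1)$.
   - For time $\tau$, follow $\dot z=v$, $\dot v=-g$, while each term $i$ runs an independent Poisson clock of rate $2\lambda_i$.
   - When clock $i$ rings, query term $i$ alone and flip a fair coin.
     - *Kick* (heads): set $v\leftarrow v+\alpha_iu_i$.
     - *Resampling* (tails): with probability $\min\{1,\beta_{\alpha_i}(\nu_i)\}$, draw $\xi\sim N(0,1)$ and set $v\leftarrow v+(\xi-\nu_i)u_i$.
3. Return $x$.

### 3.2 Reduced Query Counts

The clock rates do not depend on the state, so the expected number of queries to term $i$ is

$$1+J(1+2\lambda_i)=O(B^3G_i). \tag{3}$$

Between rings, the trajectory is an explicit parabola. The pair $(y_i,v_i^y)$ needs updating only when clock $i$ rings, which gives the arithmetic cost stated in Section 2.1.

These rates keep all kicks small on the convex set $\mathcal X:=\{x:f(x)-f_\star\le K\}$.

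**Lemma 3.2** (Small kicks; proof in Appendix B.2). *If $x_0,x\in\mathcal X$, then*

$$\sum_i\frac{\|\nabla r_i(x)\|^2}{G_i^2}\le1,\qquad \max_i\alpha_i\le B^{-2},\qquad \sum_iu_iu_i^\top\preceq2I .$$

*Moreover, the map $x\mapsto(r_i(x)/G_i)_{i\le n}$ is $1$-Lipschitz on $\mathcal X$.*

### 3.3 Convergence Theory

Up to a negligible error, each epoch removes a constant fraction of the relative entropy.

**Theorem 3.3** (One epoch; proof in Appendix B.3). *Let Assumption 3.1 hold and let $x_0\in\mathcal X$. Suppose an epoch starts from a law $q$ supported on $\mathcal X$, with $q\le e^R\pi$ and $R\le K/120$. Its output is within negligible total variation distance of a law $q'$ supported on $\mathcal X$ such that*

$$q'\le e^{R+K/B+1}\pi,\qquad \mathrm{KL}(q'\|\pi)\le\tfrac{53}{54}\,\mathrm{KL}(q\|\pi)+\mathrm{negl}.$$

**Theorem 3.4** (Proof in Appendix B.5). *Let Assumption 3.1 hold and suppose $f(x_0)-f_\star\le Bd$. The output of EpiKick is within negligible total variation distance of $\pi$.*

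## 4 EpiKick+

### 4.1 Algorithm Description

Standard simulated annealing removes the condition on $x_0$. For $k=0,1,\dots$, set $t_k:=\min\{1,2^kBd/\Delta\}$. Run EpiKick on $t_kf$, rescaled to be $1$-strongly convex, starting from $x_k$. Call the output $x_{k+1}$, and stop after the first stage with $t_k=1$. All stages use the same $B,K,P$ and $G_i$.

### 4.2 Convergence Theory

We now restore $\mu$, so that $P$ is computed from $L_i/\mu$ and $M_i/\sqrt\mu$.

**Theorem 4.1** (Sliding for sampling; proof in Appendix C.1). *Under Assumption 3.1, the output of EpiKick+ is within total variation distance $\varepsilon$ of $\pi$. The expected number of queries to term $i$ is*

$$O\Big(B^4+B^{13/2}\sqrt{dL_i/\mu}\Big)\quad(i\in\mathcal S),\qquad O\Big(B^4+B^4\sqrt m\,M_i/\sqrt\mu\Big)\quad(i\in\mathcal L).$$

Recall that $B$ is logarithmic in all parameters. Making one term polynomially stiffer therefore changes the other terms' budgets only through $B$.

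### 4.3 Special Cases

- **Smooth plus non-smooth.** In the setting of Lan (2016), we use $\widetilde O(1+\sqrt{dL/\mu})$ queries to the smooth term and $\widetilde O(1+M/\sqrt\mu)$ to the Lipschitz term. No proximal or restricted Gaussian oracle is needed.
- **Gaussian prior.** Treating $\frac\mu2\|x\|^2$ as an explicit smooth term gives $\widetilde O(1+M/\sqrt\mu)$ queries to a convex $M$-Lipschitz negative log-likelihood.
- **Finite sums.** Take an average of $n$ convex $L$-smooth functions, with $\kappa=L/\mu$. Then $L_i=L/n$, and the total count is $\widetilde O(n+\sqrt{n\kappa d})$. For comparison, Lee et al. (2021) obtain $\widetilde O(n+\kappa\max\{d,\sqrt{nd}\})$.

## 5 Lower Bound

**Theorem 5.1** (Proof in Appendix C.2). *Let $k:=\min\{d,\lfloor M/(4\sqrt\mu)\rfloor\}\ge1$. Suppose a randomized algorithm samples within total variation distance $1/10$ of the density proportional to $\exp(-f_1(x)-\frac\mu2\|x\|^2)$, for every convex $M$-Lipschitz $f_1$ and every valid first-order oracle. Then it makes at least $k/3$ queries in expectation on some instance.*

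For smooth terms, Gaussian targets already require $\widetilde\Omega(\min\{\sqrt\kappa\log d,d\})$ queries (Chewi et al., 2023). Thus the square-root dependence on $L_i/\mu$ in Theorem 4.1 matches that of the known lower bound.

## Appendix A: Limitations and Future Work

- The factor $\sqrt d$ for smooth terms is not optimal when there is a single term; see Section 1.1. We do not know how far it can be reduced while keeping separate budgets.
- With $m$ Lipschitz terms, each of them pays a factor $\sqrt m$. Our bounds for those terms match only when $m$ is polylogarithmic. The smooth terms never pay this factor.
- The method uses function values as well as subgradients, and assumes exact real arithmetic. We have not optimized the constants or the logarithmic factors.

## Appendix B: Proofs for Section 3 (EpiKick)

### B.1 Preliminaries

Translate so that $x_0=0$, and let $x_\star$ minimize $f$. Subgradient selections are assumed measurable. We use three standard results.

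**(F1) Donsker–Varadhan.** We have $\mathbb E_\rho\psi\le\mathrm{KL}(\rho\|\rho')+\log\mathbb E_{\rho'}e^\psi$. The divergence equals the supremum of $\mathbb E_\rho\psi-\log\mathbb E_{\rho'}e^\psi$ over bounded $\psi$.

**(F2) Talagrand's inequality.** If $\rho'$ is $1$-strongly log-concave, then $W_2^2(\rho,\rho')\le2\,\mathrm{KL}(\rho\|\rho')$.

**(F3) Brenier–McCann** (Villani, 2003, Theorems 2.12 and 4.8). Let $\rho,\rho'$ be densities supported in a centered ball of radius $r$. There is an $r$-Lipschitz convex $\phi$ such that $\nabla\phi$ is the optimal transport map from $\rho$ to $\rho'$. Its Alexandrov Hessian satisfies $\rho=\rho'(\nabla\phi)\det\nabla^2\phi$, $\rho$-almost everywhere.

We also need a tail bound. By convexity, $f(\frac{x+x_\star}{2})-f_\star\le\frac12(f(x)-f_\star)$. A change of variables gives $\mathbb E_\pi e^{(f-f_\star)/2}\le2^d$, so

$$\pi(f-f_\star\ge t)\le2^de^{-t/2}. \tag{4}$$

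For a state $\omega=(z,v)$, define

$$\mathcal E(\omega):=\max\Big\{f(x)-f_\star,\ \|v^x\|^2,\ \max_i(v_i^y)^2,\ \max_i|s_i|\Big\}.$$

By (4), Gaussian tails and the form of $\chi$,

$$\Pi(\mathcal E>K/10)\le2^de^{-K/20}+2^{d/2}e^{-K/40}+2ne^{-K/20}+2ne^{B/2-K/10}\le e^{-K/50}. \tag{5}$$

The vector $u_i$ is supported on the coordinates $x$ and $y_i$, so $\nu_i^2\le2\mathcal E$.

Choose $g_i^\star\in\partial f_i(x_\star)$ with $\sum_ig_i^\star=0$. On $\mathcal X$ we have $\|x-x_\star\|\le\sqrt{2K}$. Hence, within distance $1$ of $\mathcal X$, every subgradient of $f$ has norm at most

$$(\sqrt{2K}+1)\sum_{\mathcal S}L_i+2\sum_{\mathcal L}M_i\le KP. \tag{6}$$

In particular, $\|g\|\le\mathrm{poly}$.

### B.2 Proof of Lemma 3.2

The Bregman divergence of each term is nonnegative. For an $L_i$-smooth convex term, it is at least the squared gradient difference divided by $2L_i$. Thus

$$f(x)-f_\star=\sum_i\big[f_i(x)-f_i(x_\star)-\langle g_i^\star,x-x_\star\rangle\big]\ge\sum_{\mathcal S}\frac{\|\nabla f_i(x)-g_i^\star\|^2}{2L_i}.$$

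Applying this at $x$ and at $x_0$ gives $\sum_{\mathcal S}\|\nabla r_i(x)\|^2/L_i\le8K$. So the smooth terms contribute at most $1/2$ to the first inequality. The Lipschitz terms satisfy $\|\nabla r_i\|\le2M_i$ and contribute at most $4/9$. Integrating along segments in $\mathcal X$ gives the Lipschitz claim.

It follows that $G_i\le\|\nabla s_i\|\le\sqrt2G_i$, and hence $\alpha_i\le2\sqrt2/(3B^2)\le B^{-2}$.

Finally, let $D$ have rows $\nabla r_i/G_i$, so that $Q:=[-D,\ I_n]$ has rows $\nabla s_i/G_i$. Then $\sum_iu_iu_i^\top\preceq Q^\top Q$ and $QQ^\top=I+DD^\top\preceq2I$. ∎

### B.3 Proof of Theorem 3.3

Let $(\omega_t)$ be the process run in an epoch, and let $\rho_0$ be its initial law. Then $\rho_0/\Pi=(q/\pi)(x)$, so

$$H_0:=\mathrm{KL}(\rho_0\|\Pi)=\mathrm{KL}(q\|\pi)\le R.$$

The proof rests on two auxiliary lemmas. The first says that the total entropy essentially does not grow.

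**Lemma B.1** (Proof in Appendix B.4.1). *There is a stopping time $\zeta\le B$, independent of $\tau$, such that $\mathcal E(\omega_t)<K$ for $t<\zeta$ and $p:=\mathbb P(\zeta\le\tau)$ is negligible. The law $\rho$ of $\omega_\tau$ given $\tau<\zeta$ satisfies*

$$\rho\le e^{R+K/B+1}\Pi,\qquad \mathrm{KL}(\rho\|\Pi)\le H_0+\mathrm{negl}.$$

Write $\rho_z,\Pi_z$ for the position marginals, and set

$$H_z:=\mathrm{KL}(\rho_z\|\Pi_z),\qquad k(z):=\mathrm{KL}\big(\rho(\cdot\mid z)\,\|\,N(0,I)\big),\qquad H_v:=\mathbb E_\rho k(z).$$

By the chain rule, $\mathrm{KL}(\rho\|\Pi)=H_z+H_v$. The second lemma says that the entropy cannot all remain in the position.

**Lemma B.2** (Proof in Appendix B.4.2). *We have $H_z\le\frac12H_0+26H_v+\mathrm{negl}$.*

*Proof of Theorem 3.3.* Substituting $H_v\le H_0-H_z+\mathrm{negl}$ into Lemma B.2 gives $27H_z\le\frac{53}2H_0+\mathrm{negl}$.

Let $q'$ be the $x$-marginal of $\rho$. It is supported on $\mathcal X$ and is within total variation distance $p$ of the output. It inherits the density bound of Lemma B.1, and $\mathrm{KL}(q'\|\pi)\le H_z$. ∎

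### B.4 Proof of Auxiliary Lemmas

For $0\le\alpha\le B^{-2}$, we drop the subscript $\alpha$. Let $\varphi$ be the standard normal density. Taylor's formula and Gaussian integration give

$$0\le\beta\le\alpha^2B,\qquad \beta^0(\pm\sqrt B)\ge\frac{\alpha^2B}3,\qquad \int\beta^0\varphi=\frac{\alpha^2}2,\qquad \int\nu\beta^0\varphi=0. \tag{7}$$

While $x\in\mathcal X$, term $i$ therefore kicks at rate $\lambda_i$ and resamples at rate $\lambda_i\beta_{\alpha_i}(\nu_i)$. We call both events *jumps*.

#### B.4.1 Proof of Lemma B.1

We attach a weight $Z_t$ to each path. The weighted process started from $\Pi$ will be dominated by $\Pi$, and the weight will rarely be small.

**STEP 1 (A scalar inequality).** Let $\bar\theta(\nu)$ be $\theta$ evaluated at the projection of $\nu$ onto $[-2\sqrt B,2\sqrt B]$. Define

$$w_1(\nu):=\bar\theta(\nu+\alpha)-\theta(\nu+\alpha),\qquad w_2(\nu):=\tfrac14\sqrt B\,|\nu|\,\mathbf 1\{|\nu|>\sqrt B\},$$

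$$\bar\beta:=\int\beta e^{w_2}\varphi,\qquad V(\nu):=e^{\bar\theta(\nu)}+\bar\beta-1-\beta(\nu)-\alpha\nu .$$

Since $w_2\le\nu^2/4$ and $\beta\le1$, (7) gives $\bar\beta\le\alpha^2/2+3e^{-B/4}$.

Put $\eta:=B^2/(100K)$. We claim that, for $\nu^2\le2K$,

$$V+\frac{e^{-\eta w_1}-1}{\eta}+\beta\,\frac{e^{-\eta w_2}-1}{\eta}\le3e^{-B/4}. \tag{8}$$

If $|\nu|\le\sqrt B$, then $w_1=w_2=0$ and $V=\bar\beta-\alpha^2/2$, so (8) holds.

Now let $|\nu|>\sqrt B$. We have $|w_1|\le\alpha|\nu|$. Since $K\ge B^5$, we also have $\eta|w_1|\le1$ and $\eta w_2\le1$. Therefore

$$\frac{e^{-\eta w_1}-1}{\eta}\le-w_1+\eta w_1^2\le-w_1+\frac{\alpha^2B^2}{50},\qquad \beta\,\frac{e^{-\eta w_2}-1}{\eta}\le-\frac{\beta w_2}{2}\le-\frac{\alpha^2B^2}{24}.$$

The function $\bar\theta$ is nondecreasing and $|\bar\theta|\le2.1\alpha\sqrt B$, so

$$V-w_1=e^{\bar\theta(\nu)}-1-\bar\theta(\nu+\alpha)+\frac{\alpha^2}2+\bar\beta-\beta\le5\alpha^2B+3e^{-B/4}.$$

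For large $B$, we have $5B+B^2/50\le B^2/24$. This proves (8).

**STEP 2 (The weighted process).** Up to the exit time from $\{\mathcal E<K\}$, define $Z_t$ as follows. Start with $Z_0=1$. Between jumps, let

$$\frac{d}{dt}\log Z_t=-\sum_i\lambda_iV_{\alpha_i}(\nu_i).$$

At a kick by term $i$, add $w_1(\nu_i)$ to $\log Z$. At a resampling, add $w_2(\nu_i)$. Both are evaluated just before the jump, with $\alpha=\alpha_i$. Set

$$\zeta:=\inf\{t\ge0:\ t=B,\ \text{or }\mathcal E(\omega_t)\ge K,\ \text{or }\log Z_t\le-K/B\}.$$

We claim that, for every $t$ and every $\psi\ge0$, the process started from $\Pi$ satisfies

$$\mathbb E_\Pi\big[Z_t\psi(\omega_t);\,t<\zeta\big]\le\int\psi\,d\Pi. \tag{9}$$

Define $\Gamma:=\sum_i\lambda_i\big(e^{\bar\theta_{\alpha_i}(\nu_i)}+\bar\beta_{\alpha_i}\big)$ when $x\in\mathcal X$, and $\Gamma:=0$ otherwise.

Consider the jumps first. Since $\varphi(\nu-\alpha)=e^{\theta(\nu)}\varphi(\nu)$, a weighted kick maps $\varphi$ to $e^{\bar\theta}\varphi$. Weighted resampling, including its rate factor $\beta$, maps $\varphi$ to $\bar\beta\varphi$. Neither changes $z$ or the part of $v$ orthogonal to $u_i$. So if the weighted law is at most $\Pi$, the weighted intensity of arrivals by jumps is at most $\Gamma\Pi$.

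Next consider free flight. For almost every time,

$$\frac d{dt}\log\Pi(\omega_t)=\langle g-\nabla U,v\rangle=\sum_i\lambda_i\alpha_i\nu_i.$$

This includes non-smooth terms. Wherever a convex function is differentiable along a smooth curve, the subgradient inequality on both sides shows that any subgradient gives the derivative. By the definition of $V$, the probability of no jump on $(s,t]$, multiplied by the weight accumulated there, is

$$e^{-\int_s^t\Gamma}\;\Pi(\omega_t)/\Pi(\omega_s).$$

Now take the weighted law of paths that stay in $\{\mathcal E<K\}$ and have at most $j$ jumps. We show by induction on $j$ that it is at most $\Pi$ at all times. Decompose at the last jump, and use that free flight preserves volume. The density relative to $\Pi$ at time $t$ is then at most

$$e^{-\int_0^t\Gamma}+\int_0^t\Gamma_s\,e^{-\int_s^t\Gamma}\,ds=1,$$

where $\Gamma$ is evaluated along the backward free trajectory. For $j=0$, only the first term appears. Letting $j\to\infty$ proves (9).

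Since $\rho_0\le e^R\Pi$ and $Z_t\ge e^{-K/B}$ before $\zeta$, (9) implies that, for every set $A$,

$$\mathbb P(\omega_t\in A,\ t<\zeta)\le e^{R+K/B}\,\Pi(A). \tag{10}$$

**STEP 3 (Stopping is unlikely).** Let $\delta:=3e^{-B/4}\sum_i\lambda_i$, which is negligible. By (8), the process $e^{-\eta\delta t}Z_t^{-\eta}$, stopped at $\zeta$, is a nonnegative supermartingale. Hence

$$\mathbb E Z_{\tau\wedge\zeta}^{-\eta}\le e^{\eta\delta B},\qquad \mathbb P(\log Z_\zeta\le-K/B)\le e^{\eta\delta B-B/100}=\mathrm{negl}. \tag{11}$$

To control $\mathcal E$, cover $[0,B]$ by a grid of mesh $e^{-B}$. Each of the following events has negligible probability.

- We have $\mathcal E>K/10$ at time $0$ or at a grid time before $\zeta$. By (5) and (10), each such time contributes at most $e^{-K/100}$.
- Two clock rings occur in one grid cell. This has probability at most $\mathrm{poly}\cdot e^{-B}$.
- A resampled value $\xi$ exceeds $\sqrt B$ in absolute value by time $B$.

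Suppose none of them occurs. Then $\zeta>0$, and at most one jump separates the last grid time before $\zeta$ from $\zeta$. By (6) and Lemma 3.2, free flight changes $\mathcal E$ negligibly during that interval.

The jump leaves $z$ unchanged and changes $v$ by at most $\sqrt{2\mathcal E}+\sqrt B$. So $\|v^x\|$ and all $|v_i^y|$ remain at most

$$(1+\sqrt2)\sqrt{K/10+1}+\sqrt B+1<\sqrt K.$$

Thus $\mathcal E(\omega_\zeta)<K$. Together with (11) and $\mathbb P(\tau\ge B)=e^{-B}$, this shows that $p$ is negligible. Averaging (10) over $\tau$ gives the density bound on $\rho$.

**STEP 4 (Entropy).** Let $\mathbb P$ and $\mathbb P_\Pi$ be the joint laws of the path and $\tau$ when the process starts from $\rho_0$ and $\Pi$, respectively. Their relative entropy is $H_0$. Put $\bar{\mathbb P}:=\mathbb P(\cdot\mid\tau<\zeta)$.

By the log-sum inequality, the event $\{\zeta\le\tau\}$ contributes at least $p\log p$ to $H_0$. Therefore

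$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_\Pi)\le\frac{H_0-p\log p}{1-p}-\log(1-p)\le H_0+\mathrm{negl}.$$

For bounded $\psi$, (F1) and (9) give

$$\bar{\mathbb E}\big[\psi(\omega_\tau)+\log Z_\tau\big]\le H_0+\mathrm{negl}+\log\int e^\psi\,d\Pi .$$

By Jensen's inequality and (11),

$$-\bar{\mathbb E}\log Z_\tau\le\delta B-\eta^{-1}\log(1-p)=\mathrm{negl}.$$

Taking the supremum over $\psi$ completes the proof. ∎

#### B.4.2 Proof of Lemma B.2

**STEP 1 (An identity at an exponential time).** Let $\mathcal A$ be the generator of the process. Consider a smooth $\Psi$ with $|\Psi(\omega)|\le\mathrm{poly}\cdot(1+\|\omega\|^2)$. Dynkin's formula and $\tau\sim\mathrm{Exp}(1)$ give

$$\mathbb E\Psi(\omega_{\tau\wedge\zeta})-\mathbb E_{\rho_0}\Psi=\mathbb E\int_0^\zeta e^{-t}\mathcal A\Psi(\omega_t)\,dt=(1-p)\,\mathbb E_\rho\mathcal A\Psi.$$

By Lemma 3.2, the set $\{\mathcal E\le K\}$ lies in a centered ball of radius $\mathrm{poly}$. The state $\omega_{\tau\wedge\zeta}$ either equals $\omega_0$ or is at most one jump away from this set. Its fourth moment is thus at most $\mathrm{poly}$. Cauchy–Schwarz on the event $\{\zeta\le\tau\}$ yields

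$$\mathbb E_\rho\mathcal A\Psi=\mathbb E_\rho\Psi-\mathbb E_{\rho_0}\Psi+\mathrm{negl}. \tag{12}$$

The error bound does not depend on derivatives of $\Psi$.

**STEP 2 (The mean acceleration).** Put $b_\alpha(\nu):=\nu\beta_\alpha(\nu)/\alpha$, with $b_0:=0$. For $x\in\mathcal X$,

$$\mathcal Av=-g+\sum_i\big(1-b_{\alpha_i}(\nu_i)\big)c_i\nabla s_i.$$

The function $b_\alpha$ is continuous, and is constant on each side of $[-\sqrt B,\sqrt B]$. By (7) and differentiation,

$$|b_\alpha|\le B^{-1/2},\qquad \mathrm{Lip}(b_\alpha)\le3\alpha B\le3/B,\qquad \int b_\alpha\varphi=\mathrm{negl}.$$

For the last claim, $\nu\beta^0/\alpha$ has mean zero and agrees with $b_\alpha$ on $[-\sqrt B,\sqrt B]$. Outside that interval, use $\beta^0\le\alpha^2(|\nu|+1)^2e^{|\nu|+1}$.

Let $\bar b_i(z):=\mathbb E_\rho[b_{\alpha_i}(\nu_i)\mid z]$. Given $z$, (F2) couples $v$ to a standard Gaussian $v'$ with $\mathbb E\|v-v'\|^2\le2k(z)$. Since $\sum_iu_iu_i^\top\preceq2I$, we get

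$$\|\mathbb E_\rho[v\mid z]\|^2\le2k(z),\qquad \sum_i\bar b_i(z)^2\le\frac{72}{B^2}\,k(z)+\mathrm{negl}. \tag{13}$$

**STEP 3 (Convexity).** Let $\Pi^\circ$ be $\Pi_z$ conditioned on the bounded set

$$\mathcal D:=\{z:\ x\in\mathcal X,\ |s_i|\le B\text{ for all }i\}.$$

The complement of $\mathcal D$ has negligible $\Pi_z$-probability. Apply (F3) to $\rho_z$ and $\Pi^\circ$, normalized by $\phi(0)=0$. Write $z':=\nabla\phi(z)$ and $s_i':=s_i(z')$.

Concavity gives $\langle\nabla s_i(z),z-z'\rangle\le s_i-s_i'$. We may apply this to every term of the acceleration because $(1-\bar b_i)c_i\ge0$. Using (2), we obtain

$$\big\langle z-z',\mathbb E_\rho[\mathcal Av\mid z]\big\rangle\le U(z')-U(z)-\sum_iD_i+2\sum_i|\bar b_i|\,|s_i-s_i'|,$$

where $D_i:=\chi(s_i')-\chi(s_i)-\chi'(s_i)(s_i'-s_i)$.

Let $\hat s_i$ be the projection of $s_i$ onto $[-B,B]$. The function $\chi$ is convex and $1/B$-smooth, and $|s_i'|\le B$. Hence $D_i\ge(\hat s_i-s_i')^2/(2B)$, and

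$$2|\bar b_i|\,|s_i-s_i'|-D_i\le2B\,\bar b_i^2+2B^{-1/2}(|s_i|-B)_+ .$$

Under $\Pi$, the slacks are independent and $\mathbb E e^{(|s_i|-B)_+/2}\le1+4e^{-B/2}$. So (F1) gives

$$\mathbb E_\rho\sum_i(|s_i|-B)_+\le2H_z+\mathrm{negl}.$$

Combining these bounds with (13), and taking $B$ large,

$$\mathbb E_\rho\langle z-z',\mathcal Av\rangle\le\mathbb E_\rho[U(z')-U(z)]+H_v+\tfrac12H_z+\mathrm{negl}. \tag{14}$$

**STEP 4 (The transport corrector).** Define $\mathcal C:=\mathbb E_\rho\langle z-z',v\rangle$. Let $\phi_j$ be standard mollifications of $\phi$. Their gradients are bounded by $\mathrm{poly}$ and converge almost everywhere to $\nabla\phi$. Their Hessians are positive semidefinite and, by differentiation of the Hessian measure, converge almost everywhere to $\nabla^2\phi$.

Apply (12) to $\Psi=\langle z-\nabla\phi_j(z),v\rangle$, whose mean under $\rho_0$ is zero. Dominated convergence and Fatou's lemma give

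$$\mathcal C\le\mathbb E_\rho\big[\|v\|^2-v^\top\nabla^2\phi\,v+\langle z-z',\mathcal Av\rangle\big]+\mathrm{negl}. \tag{15}$$

Taking logarithms in the change-of-variables identity of (F3), we find

$$\mathbb E_\rho[U(z')-U(z)]=-H_z+\mathbb E_\rho\log\det\nabla^2\phi+\mathrm{negl}. \tag{16}$$

All terms in (16) are integrable, because $\rho_z$ has bounded density and bounded support.

Let $\Theta:=\mathbb E_\rho[vv^\top\mid z]$. Then

$$\operatorname{tr}\Theta-\operatorname{tr}(\Theta\nabla^2\phi)+\log\det\nabla^2\phi\le\operatorname{tr}\Theta-(d+n)-\log\det\Theta\le2k(z).$$

The first inequality applies $\log t\le t-1$ to the eigenvalues of $\Theta^{1/2}\nabla^2\phi\,\Theta^{1/2}$. The second holds because the centered Gaussian maximizes entropy for a given second moment. Together with (14)–(16), this gives

$$\tfrac12H_z\le3H_v-\mathcal C+\mathrm{negl}. \tag{17}$$

If $\mathcal C\ge0$, the lemma follows. From now on, assume $\mathcal C<0$.

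**STEP 5 (Bounding the corrector).** Let $W:=W_2(\rho_z,\Pi^\circ)$ and $W_0:=W_2((\rho_0)_z,\Pi^\circ)$. Apply (12) to $\frac12\|z\|^2-\phi_j(z)$, and let $j\to\infty$. By Kantorovich duality,

$$\mathcal C=\big(\mathbb E_\rho-\mathbb E_{\rho_0}\big)\big[\tfrac12\|z\|^2-\phi(z)\big]+\mathrm{negl}\ge\tfrac12W^2-\tfrac12W_0^2-\mathrm{negl}.$$

Hence $W^2\le W_0^2+\mathrm{negl}$.

To bound $W_0$, couple $q$ optimally to $\pi(\cdot\mid\mathcal X)$. Independently, couple the fresh slacks to their versions conditioned on $[-B,B]$. Each conditioning changes the corresponding law negligibly in $W_2$, by Cauchy–Schwarz and polynomial fourth moments. Since $y_i=(r_i(x)+s_i)/G_i$ and $G_i\ge1$, Lemma 3.2 and (F2) give

$$W_0\le\sqrt2\,W_2(q,\pi)+\mathrm{negl}\le2\sqrt{H_0}+\mathrm{negl}.$$

Thus $W^2\le5H_0+\mathrm{negl}$. By (13),

$$-\mathcal C\le W\sqrt{2H_v}\le\frac{W^2}{20}+10H_v\le\frac{H_0}4+10H_v+\mathrm{negl}.$$

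Substituting this into (17) proves the lemma. ∎

### B.5 Proof of Theorem 3.4

By (6), we have $f-f_\star\le Bd+1$ on the initial ball, so the ball lies in $\mathcal X$. Its volume is at least $(2/(KP\sqrt d))^d$. Strong convexity gives $\int e^{-(f-f_\star)}\le3^d$. The initial law therefore satisfies $q_0\le e^{2Bd}\pi$.

Apply Theorem 3.3 repeatedly to obtain $q_1,\dots,q_J$. Its hypothesis remains valid because

$$2Bd+J(K/B+1)\le K/120.$$

It follows that

$$\mathrm{KL}(q_J\|\pi)\le(53/54)^J\cdot2Bd+\mathrm{negl}=\mathrm{negl}.$$

Markov kernels do not increase total variation distance, so the actual output is within $J\cdot\mathrm{negl}$ of $q_J$. Pinsker's inequality finishes the proof. ∎

## Appendix C: Proofs for Sections 4 and 5

### C.1 Proof of Theorem 4.1

Let $t\le1$, and rescale $tf$ to be $1$-strongly convex. Its terms are then $L_i/\mu$-smooth or $M_i\sqrt{t/\mu}$-Lipschitz. So the same parameters are valid at every stage. There are at most $B$ stages.

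Suppose $f(x_k)-f_\star\le2^{-k}\Delta$, as holds for $k=0$. Then $t_k(f(x_k)-f_\star)\le Bd$, and Theorem 3.4 applies.

If $t_k<1$, apply (4) to $t_kf$ with threshold $Bd/2$. This shows that $f(x_{k+1})-f_\star\le2^{-k-1}\Delta$, except with probability $2^de^{-Bd/4}+\mathrm{negl}$. If $t_k=1$, the output is negligibly far from $\pi$.

The total error over all stages is negligible, and hence at most $\varepsilon$ for a large enough $C_0$. By (3), term $i$ receives $O(B^4G_i)$ queries in expectation. Substituting $G_i$ gives the stated bounds. ∎

### C.2 Proof of Theorem 5.1

We use the string-guessing argument of Braun et al. (2017). Rescale so that $\mu=1$. Draw $\sigma$ uniformly from $\{\pm1\}^k$, and set

$$f_1(x):=M\max_{j\le k}\sigma_jx_j .$$

**STEP 1 (A sample reveals $\sigma$).** The first $k$ coordinates are independent of the rest under $\pi$. Their potential equals $-M^2/(2k)$ at $-M\sigma/k$. It is nonnegative whenever some $\sigma_jx_j\ge0$.

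By (4) in dimension $k$, and since $M\ge4k$, the latter event has probability at most

$$2^ke^{-M^2/(4k)}\le(2e^{-4})^k<0.04.$$

So the signs of the algorithm's output identify $\sigma$ with probability at least $0.86$.

**STEP 2 (A query reveals few signs).** Given a query $x$, scan the indices $j\le k$ in decreasing order of $|x_j|$, breaking ties by index. Reveal each $\sigma_j$ in turn. Stop at the first index with $\sigma_j=\operatorname{sign}x_j$, where $\operatorname{sign}0:=1$.

At that index, $f_1(x)=M|x_j|$ and $M\sigma_je_j$ is a subgradient. If no such index exists, all signs have been revealed and any maximizing index gives the answer. Thus the revealed signs determine the answers of a valid oracle.

Each newly revealed sign stops the scan with probability $1/2$. If $N$ is the number of queries, the expected number of revealed signs is therefore at most $2\,\mathbb EN$.

Unrevealed signs remain uniform. If all signs are revealed with probability $a$, the success probability is at most $a+(1-a)/2$. This forces $a\ge0.72$, so $2\,\mathbb EN\ge0.72k$. Hence some $\sigma$ requires at least $k/3$ queries in expectation. ∎
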